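# Polynomial Lower Bounds for Memoryless Random Sampling from Files with Three or More Keys

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A random sample of n records from a file of N records need not be stored. If the file has one order, the kth sampled record can be recomputed from polylogarithmically many bits of a random table. We show that this fails for files with several keys. Our bounds apply to every *memoryless* sampler, that is, one that keeps nothing between queries. They allow unlimited computation and any constant statistical error below 1. The main result concerns a uniform sample from the grid $\{1,\dots,m\}^d$, where $m\ge\sqrt n$ is a power of 2. Counting the sampled points in a box requires reading $n^{\Omega(1)}$ bits in the worst case when $d\ge3$, and $n^{1-O(1/\sqrt d)}$ bits when d is large. For sampling with replacement, $n^{1-2/d}$ bits suffice up to logarithmic factors, so polynomial cost begins exactly at three keys. For worst-case files with $n\le N/4$, finding the kth sampled record in any of $d\ge3$ sort orders costs between $n^{1-2/d}$ and $n^{1-1/d}$. If every linear combination of $d\ge2$ keys may define the order, the cost is $n^{1-1/d}$. These last bounds are also up to logarithmic factors.

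## 1. INTRODUCTION

Vitter [19] showed how to list a random sample of n out of N records in file order, with constant space and constant average time per record. At the end of his paper he asked whether the kth record of the sample can be generated directly, without its predecessors. For one order there is now a strong answer. A tree of hypergeometric variates returns the kth record in polylogarithmic time, and its answers for different k all belong to the same sample [7, 8, 15]. Nothing is stored except the source of random bits. Processors that share this source can therefore work on one sample without communicating.

Most files have more than one key. We may want the kth sampled record by age and later by income, or the number of sampled records whose keys lie in given ranges. One solution is to generate the whole sample and build a range tree on it. Queries then take polylogarithmic time, but the setup time and the space are at least n. In this paper we ask whether the sample can be left ungenerated, as it can for one key.

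A *file* is a set of N points in $\mathbb R^d$, where d is fixed. The points are the records, and their coordinates are the keys. The *complete file* is $\{1,\dots,m\}^d$, with m a power of 2. Sampling is without replacement unless we say otherwise. A *query* names a subset of the file and asks how many sampled records it contains. We study three kinds of subsets:

- *prefixes* $\{x: x_c\le t\}$, which correspond to sorting on a single key c;
- *halfspaces*, which correspond to sorting on a linear combination of the keys;
- *boxes*, which are products of d intervals.

Counting is essentially the same as finding the kth sampled record of an order or of a box. By binary search, one count can be obtained from $O(\log n)$ such requests, and one request from $O(\log N)$ counts. We state all results for counts.

A *memoryless sampler* is a deterministic procedure with read-only access to an unlimited table ω of independent fair bits. Given a query, it reads bits adaptively and returns an answer. Its *cost* T is the largest number of bits read for any query. Computation is free, and so is any index that depends only on the file. Its *error* is the total variation distance between the vector of its answers to all queries and the corresponding vector for a true sample. Occasional inconsistent answers and occasional overruns of the cost can be charged to the error. A bound of T bits implies a bound of T/w probes to w-bit words. In practice the table is played by a hash function or a counter-based generator. Our lower bounds treat it as truly random.

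The main result is Theorem 3. On the complete file with $d\ge3$ and $m\ge\sqrt n$, box queries cost more than $n^{1/200}$ when n is large. No special file has to be constructed: the hard object is a set of uniformly random points in a cube. The proof shows that such a set is rigid. Apart from a few exceptional points, it cannot be changed in a small number of places without changing the count of some large box. The key step is a count of triangulated surfaces.

Section 2 reviews the method for one order. Section 3 gives a general lower bound and two short applications to worst-case files. The main result is proved in Section 4, and Section 5 shows that the exponent tends to 1 as d grows. Section 6 gives two algorithms. Related work and open questions are discussed in Section 7. Table I summarizes the bounds.

**TABLE I: Cost of Memoryless Sampling, up to Logarithmic Factors**

| File | Queries | Lower bound | Upper bound |
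|---|---|---|---|
| Worst case, $d\ge2$ | Halfspaces | $n^{1-1/d}$ | $n^{1-1/d}$ |
| Worst case, $d\ge3$ | Prefixes | $n^{1-2/d}$ | $n^{1-1/d}$ |
| Complete, $d=2$ | Boxes | | $1$ |
| Complete, $d\ge3$ | Boxes | $n^{1/200}$ | $n^{1-2/d}$ |
| Complete, large d | Boxes | $n^{1-O(1/\sqrt d)}$ | $n^{1-2/d}$ |

The table assumes $n\le N/4$ and a constant error δ with $0<\delta<1$. For the complete file, the lower bounds assume $m\ge\sqrt n$, and the upper bounds assume either sampling with replacement or $N\ge n^2/\delta$. Logarithms are to base 2. Implied constants depend on d, and in the lower bounds also on δ.

## 2. ALGORITHM T

We first recall the known method for one order [7, 8, 15]. Number the records $1,\dots,N$ and place them at the leaves of a balanced binary tree. Each internal node owns $\lceil\log(N^2/\delta)\rceil$ bits of the table, which are read as a number $U\in[0,1)$.

**ALGORITHM T** (*Tree Method*). This method counts the sampled records among the first t.

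**T1.** [Initialize.] Start at the root, and set $k:=n$ and $a:=0$.

**T2.** [Done?] If all records of the current node are at most t, return $a+k$. If none is, return a.

**T3.** [Split.] Let $k_0$ be the number of the k sampled records that lie in the left child. It is hypergeometric. Generate it by inversion from the node's U.

**T4.** [Descend.] If record t is in the left child, move there and set $k:=k_0$. Otherwise move right, and set $a:=a+k_0$ and $k:=k-k_0$. Return to Step T2. ∎

Rounding contributes an error of at most δ/N per node, so the total error is at most δ. The cost is $O(\log^2(N/\delta))$. Binomial variates in Step T3 give a sample with replacement.

## 3. THE CERTIFICATE METHOD

All our lower bounds come from flipping a small fraction of the table. If the sample has high entropy, a very small fraction is enough to change it. A query that reads few bits, however, rarely notices the flips. Lovett and Viola [10] used this conflict to show that good codes are hard to sample. We need a version in which the queries that detect a change may depend on the sample.

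Fix a finite family of queries whose true answers are determined by a discrete random variable X. Let $\mathcal G$ be a set of values of X. A *certificate* for $x\in\mathcal G$ assigns nonnegative weights to the queries so that, for every other $x'\in\mathcal G$, the queries on which x and x′ differ have total weight at least 1. This is the fractional certificate of query complexity [17].

**LEMMA 1.** *Let $\delta<1$. Suppose that $\mathrm{Prob}\{X\in\mathcal G\}\ge(1+\delta)/2$, and that every $x\in\mathcal G$ has probability at most $2^{-H}$ and a certificate of total weight at most W. If H exceeds a constant depending on δ, then every memoryless sampler with error at most δ on these queries has cost*

$$T=\Omega(H/W).\tag{3-1}$$

**PROOF.** Only finitely many bits can ever be read, so we may take the table to be finite. Let ω′ be obtained from ω by flipping each bit independently with probability $\varepsilon\le1/2$. Every function f with values in [0,1] satisfies

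$$(\mathbf Ef)^2\le\mathbf E[f(\omega)f(\omega')]\le(\mathbf Ef)^{1+\varepsilon}.\tag{3-2}$$

The left inequality holds because the noise operator has nonnegative eigenvalues. The right one follows from the hypercontractive inequality $\mathbf E[f(\omega)f(\omega')]\le(\mathbf Ef^{2-2\varepsilon})^{1/(1-\varepsilon)}$; see [13, Chapter 9].

For $x\in\mathcal G$, let $A_x$ be the set of tables on which all answers agree with x. These sets are disjoint. Let $f_x$ be the indicator of $A_x$, scaled down so that

$$\mathbf Ef_x=\min\{\mathrm{Prob}\{\omega\in A_x\},\ \mathrm{Prob}\{X=x\}\}.$$

Put $f=\sum_xf_x$ and $\alpha=(1-\delta)/2$. The bound on the error gives $\mathbf Ef\ge\mathrm{Prob}\{X\in\mathcal G\}-\delta\ge\alpha$. Choose $\varepsilon=\log(2/\alpha^2)/H$. By (3-2),

$$\sum_{x\ne x'}\mathbf E[f_x(\omega)f_{x'}(\omega')]\ \ge\ \alpha^2-\sum_x(\mathbf Ef_x)^{1+\varepsilon}\ \ge\ \alpha^2-2^{-\varepsilon H}\ =\ \alpha^2/2.$$

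So with probability at least $\alpha^2/2$, the two tables produce different members of $\mathcal G$.

Now fix $\omega\in A_x$. An answer can change only if one of the bits read for it on ω is flipped, and this has probability at most εT. Under the certificate of x, the changed answers therefore have expected weight at most εTW. They have weight at least 1 whenever ω′ produces another member of $\mathcal G$. Hence $\alpha^2/2\le\varepsilon TW$. ∎

The next two theorems use the same construction. Assume $n\le N/4$. Divide the records into $M=4n$ nonempty *clusters* of at most $N/(2n)$ records each. The records of a cluster will lie very close to one point, its *center*. Let X list the number of sampled records in each cluster, and let $\mathcal G$ contain all its possible values. For every x,

$$\mathrm{Prob}\{X=x\}\le\left(\frac N{2n}\right)^n\Big/\binom Nn\le2^{-n},$$

so we can take $H=n$.

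### 3.1 Linear Orders

**THEOREM 1.** *Let $d\ge2$ and $\delta<1$. For all large n and all $N\ge4n$, there is a file on which every memoryless sampler for halfspaces with error at most δ has cost $\Omega(n^{1-1/d})$.*

**PROOF.** Let the centers be M distinct integer points in a ball of radius $R=O(n^{1/d})$ about the origin. Measure the halfspaces $\{z:\langle\theta,z\rangle\le t\}$ by taking θ uniform on the unit sphere and t from Lebesgue measure on $[-R-1,R+1]$. The total measure is $O(R)$.

Only finitely many sets of centers are cut off by halfspaces, and each can be cut off with a positive margin. If the clusters are tight enough, each such set corresponds to a query that is a union of clusters. We give that query the measure of the halfspaces that cut off the set.

Suppose that x and x′ differ on a set D of s centers. There is a constant $c\ge1$ such that $\mathrm{Prob}\{|\langle\theta,z\rangle|\le\tau\}\le c\tau$ whenever $|z|\ge1$. Put $\tau=1/(2cs)$. Call $z\in D$ *isolated* if its projection $\langle\theta,z\rangle$ is more than τ away from the projections of the rest of D. Each z is isolated with probability at least 1/2.

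As a function of t, the difference between the counts of x and x′ jumps at the projection of an isolated center. It is therefore nonzero on at least one of the two adjacent intervals of length τ/2. These intervals are disjoint for different isolated centers. So the counts differ on a set of measure at least $s\tau/4=1/(8c)$. Multiplying all weights by 8c gives a certificate of weight $O(n^{1/d})$, and Lemma 1 applies. ∎

### 3.2 Three or More Sort Orders

With only d orders we use an expansion property of the kind behind expander codes [16], at all scales at once. Given $r\ge3$, $C\ge1$ and $M\ge2$, let

$$\mu_j=\text{the least power of 2 that is at least }C\,2^j(M/2^j)^{2/r},\qquad0\le j\le\lceil\log M\rceil.\tag{3-3}$$

Then $\mu_j\le4CM$. We also define the weights $w_j=2^{1-j}\log M$. Summing a geometric series gives

$$\sum_j\mu_jw_j=O(M^{2/r}\log M).\tag{3-4}$$

**LEMMA 2.** *Let $1\le s\le M$ and $j=\lceil\log s\rceil$. In each of r rounds, throw s items independently and uniformly into $\mu_j$ bins. Call a throw lone if no other item lands in the same bin in that round. The probability of fewer than $s/\log M$ lone throws is at most*

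$$\left(\frac s{eM}\right)^s\left(\frac{2^{r+3}}C\right)^s.$$

**PROOF.** Put $\eta=1/\log M$. If fewer than ηs throws are lone, at least $(r-\eta)s/2$ of the rs throws land in a bin that is already occupied. Given the earlier throws, each does so with probability at most $s/\mu_j\le C^{-1}(s/M)^{2/r}$. The probability in question is thus at most

$$\left(2^rC^{-(r-\eta)/2}(s/M)^{1-\eta/r}\right)^s.$$

The lemma follows from $(r-\eta)/2\ge1$, $(M/s)^{\eta/r}\le2$ and $2e<8$. ∎

Note that $s/\log M$ queries of weight $w_j$ have total weight at least 1.

**THEOREM 2.** *Let $d\ge3$ and $\delta<1$. For all large n and all $N\ge4n$, there is a file on which every memoryless sampler for prefixes with error at most δ has cost $\Omega(n^{1-2/d}/\log n)$.*

**PROOF.** Choose the centers independently and uniformly in $[0,1]^d$. Take $r=d$ and $C=2^{d+5}$. At level j, divide the range of each key into $\mu_j$ equal intervals, which serve as the bins.

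There are at most $(eM/s)^s$ sets of s centers, and $\sum_{s\ge1}4^{-s}<1$. By Lemma 2 we can therefore fix the centers so that, for every s, every set of s centers has at least $s/\log M$ lone throws at level $\lceil\log s\rceil$. We may assume that no center lies on the boundary of a bin. Place the records so that all their keys are distinct and no cluster crosses a boundary.

The count of a bin is the difference of two prefix counts, so it can be found at cost 2T. Give every bin of level j the weight $w_j$. If x and x′ differ on a set of s clusters, each lone throw of that set supplies a separate bin on which their counts differ. The weights are thus a certificate. The theorem follows from (3-4) and Lemma 1. ∎

In particular, with three sort orders, the kth sampled record can cost $\Omega(n^{1/3}/\log^2n)$.

## 4. THE COMPLETE FILE (TRADE METHOD)

The files of Section 3 were built so that every change to the sample is visible to many queries. The complete file has no such property, because a sampled point can move anywhere. For example, two points can exchange their first keys without changing any prefix count.

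With two keys, such an exchange between nearby points leaves all large dyadic boxes unchanged. With three keys, the analogous exchange needs four sampled points at alternate corners of a small box, and a sparse sample seldom contains them. There are many more complicated exchanges, however, and we must show that all small ones are rare.

The proof covers four schemes at once. Let $p=n/N$. We may sample n records without replacement, sample n records with replacement, select each record independently with probability p, or give each record an independent Poisson multiplicity with mean p.

**THEOREM 3.** *Let $d\ge3$ and $\delta<1$, and consider box queries on the complete file under any of the four schemes. Suppose that*

$$L=\min\{n,\ (N/n)^2,\ m^2\}$$

*is large enough in terms of δ. Then every memoryless sampler with cost at most T, where $1\le T\le L^{1/200}$, has error greater than δ. Its error exceeds δ already on a fixed set of $O(T^{297})$ queries.*

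When $m\ge\sqrt n$ we have $L=n$. The last sentence of the theorem means that a sampler of polylogarithmic cost can be told from a true sample with polylogarithmically many queries, given unlimited computation.

### 4.1 Trades

Let $Q=2^\ell$, and consider a cube of $Q\times Q\times Q$ *cells*. A *plane* fixes one coordinate, and a *line* fixes two. A *dyadic interval* is one obtained by halving the whole range repeatedly. A *test box* is a product of three dyadic intervals that contains exactly Q cells and lies in a plane. Every line is a test box, and there are at most $3(\ell+1)Q^2$ test boxes.

A *trade* is a pair $(S,S')$ of nonempty multisets of cells, with no cell in common, that have equal counts in every test box. Its *size* is $s=|S|=|S'|$. A plane is *used* if it meets $S\cup S'$. The trade is *connected* if its cells cannot be divided into two nonempty parts that use no common plane. Every test box lies in a plane, so every trade is a disjoint union of connected trades.

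The equal counts on lines alone imply the following:

$$\text{every used plane contains at least two points of }S,\text{ and }s\ge4.\tag{4-1}$$

Indeed, a used plane contains some $a\in S$. A line through a within the plane contains some $b\in S'$. The other line through b within the plane contains a second point of S. Finally, the line through a perpendicular to the plane meets S′ in a parallel plane, which contains two more points of S.

It follows that at most s/2 planes are used in each direction. The next lemma improves the total. It uses the surface that is associated with a Latin bitrade in design theory (see [4]).

**LEMMA 3.** *A connected trade of size s uses at most $5s/4+1$ planes.*

**PROOF.** Take one triangle for each point of S and of S′, counted with multiplicity. Label its corners with the three planes through the point. Label each side with the line in which the planes at its ends meet. On every line, match the points of S with those of S′, and glue the corresponding sides so that the labels agree.

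Every side is glued to exactly one other, so we obtain a disjoint union of closed connected surfaces, say k of them. The ith surface has some number $s_i$ of triangles from S, equally many from S′, and $3s_i$ edges. Its Euler characteristic is at most 2. It therefore has at most $s_i+2$ vertices and uses at most $s_i+2$ planes.

The points of one surface have equal counts on every line, so $s_i\ge4$ by (4-1). Hence $k\le s/4$. Since the trade is connected, the surfaces can be ordered so that each one after the first shares a plane with an earlier one. The number of used planes is at most

$$\sum_i(s_i+2)-(k-1)=s+k+1\le5s/4+1.\qquad∎$$

The test boxes other than lines force the used planes to lie close together. The *gap* $g(P)$ of a used plane P is the least g such that a dyadic interval of length $2^g$ contains the coordinates of both P and another used plane parallel to P. We have $1\le g(P)\le\ell$.

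**LEMMA 4.** *For a connected trade of size s,*

$$\sum_{P\text{ used}}\frac{\ell+g(P)}2\le(\ell+1)\left(\frac{31}{32}s+\frac58\right).\tag{4-2}$$

**PROOF.** Let P and P′ be two of the planes through a point $a\in S$. We claim that

$$g(P)+g(P')\le\ell+1.\tag{4-3}$$

If not, put $i=g(P)-1$, so that $\ell-i\le g(P')-1$. Consider the test box through a that has side $2^i$ across P, side $2^{\ell-i}$ across P′, and side 1 in the third direction. By the definition of the gaps, a is the only cell of $S\cup S'$ in this box. The two counts in the box are then different, which is impossible.

Put $\gamma(P)=g(P)/(\ell+1)$, and write $y_+=\max\{y,0\}$. For the three planes through a point of S, the sum of $(\gamma-\frac14)_+$ is at most 3/4. If at most one term is positive, this follows from $\gamma\le1$. If two are, (4-3) bounds the sum by 1/2. If all three are, (4-3) bounds the sum of the three γ's by 3/2.

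Add these inequalities over S. By (4-1), each used plane is counted at least twice, so $\sum_P(\gamma(P)-\frac14)_+\le3s/8$. With Lemma 3 we get

$$\sum_P\frac{1+\gamma(P)}2\ \le\ \frac58\left(\frac{5s}4+1\right)+\frac{3s}{16}\ =\ \frac{31}{32}s+\frac58.$$

Multiplying by $\ell+1$ gives (4-2). ∎

What matters is that 31/32 is less than 1. It leaves room for a density at which every test box holds polynomially many sampled points while small trades are still rare.

**LEMMA 5.** *The number of multisets S that occur in a connected trade $(S,S')$ of size s is at most*

$$(2Q)^{5/8}\left(2(\ell+1)^2s^2Q^{31/32}\right)^s.$$

**PROOF.** In one direction, let $u_1<\dots<u_k$ be the coordinates of the used planes, where $2\le k\le s/2$. For $1<i\le k$, let $2^{e_i}$ be the length of the shortest dyadic interval containing $u_{i-1}$ and $u_i$. Put $e_1=e_{k+1}=\ell$. The gap of the ith plane is $g_i=\min\{e_i,e_{i+1}\}$, so

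$$\sum_{i=1}^ke_i=\sum_{i=1}^k\frac{e_i+e_{i+1}}2\le\sum_{i=1}^k\frac{\ell+g_i}2.$$

The three sequences $(e_1,\dots,e_k)$, including their lengths, can be chosen in at most $(\ell+1)^{3s/2}$ ways. Given these sequences and the preceding coordinates, $u_i$ has at most $2^{e_i}$ possible values. By Lemma 4, the used planes can thus be chosen in at most $(2Q)^{31s/32+5/8}$ ways.

Finally, S is a multiset of size s among at most $s^3/8$ intersections of used planes. Since $s\ge4$, the number of such multisets is at most $(e(s^2/8+1))^s\le s^{2s}$. Multiplying the three bounds proves the lemma. ∎

### 4.2 Proof of Theorem 3

We need two properties of the sampling scheme. Consider disjoint cells of u records each, and put $\rho=pu$.

(a) For any cells $x_1,\dots,x_s$, repetitions allowed, the expected number of sequences of s distinct sample members whose ith member lies in $x_i$ is at most $\rho^s$. Repeated selections of a record count as distinct members.

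(b) The number of sample members in any set has variance at most its mean.

Both are standard for the four schemes. Without replacement, for example, any s distinct records are all selected with probability at most $p^s$. By (a), the sample contains a given multiset S of cells with probability at most $\rho^{|S|}$.

*Choosing the parameters.* Let $Q=2^\ell$ be the least power of 2 that is at least $T^{99}$ and at least a large constant depending on δ. Put $K=Q^{1/98}$. Then

$$KQ^2=Q^{197/98}=O(T^{199.02}),$$

so $KQ^2\le L$ when L is large. Consequently $Q\le m$, $p\le1/Q$ and $pN/Q^3\ge K/Q$. There is therefore a power of 2, call it u, such that $1\le u\le N/Q^3$ and

$$\frac K{2Q}<\rho=pu\le\frac KQ.\tag{4-4}$$

Choose a box of u records whose first three sides are at most m/Q. Arrange $Q^3$ translates of it into a cube along the first three keys, and use these as the cells. Every cell and every test box is a box query. We use only these $O(Q^3)=O(T^{297})$ queries.

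Let X be the multiset of cells of the sample members in the cube. Its expected size is $n_0=\rho Q^3$, which lies between $KQ^2/2$ and $KQ^2$.

*The set $\mathcal G$.* Call a cell *loose* for X if it belongs to S for some connected trade $(S,S')$ with $S\subseteq X$ and $|S|\le K$. By Lemma 5, property (a) and (4-4), the expected number of loose cells is at most

$$(2Q)^{5/8}\sum_{4\le s\le K}s\left(2(\ell+1)^2K^3Q^{-1/32}\right)^s=O(Q^{5/8}),$$

because $3/98<1/32$.

Let $\mathcal G$ consist of the values x with $n_0/2\le|x|\le2n_0$ that have at most Q loose cells. By Markov's inequality, and by Chebyshev's inequality with (b), $\mathrm{Prob}\{X\in\mathcal G\}$ tends to 1 as Q grows. Every $x\in\mathcal G$ has probability at most $\rho^{|x|}\le2^{-n_0/2}$. We take $H=n_0/2$.

*The certificate.* For $x\in\mathcal G$, add up the following weights:

- weight 1 on every test box;
- weight 1 on every loose cell;
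- weight 1/K on a cell for every point of x in it.

The total is

$$W\le3(\ell+1)Q^2+Q+2n_0/K=O(\ell Q^2).$$

Let $x'\ne x$. If x′ differs from x on a test box or on a loose cell, the differing queries have weight at least 1. Otherwise, the multiset differences $x\setminus x'$ and $x'\setminus x$ form a trade. Take one of its connected components $(S,S')$. We have $S\subseteq x$, and the count of every cell of S has changed. These cells are therefore not loose, which forces $|S|>K$. The third kind of weight on them then adds up to more than 1. So the weights are a certificate.

If the error on these queries were at most δ, Lemma 1 would give

$$T=\Omega\!\left(\frac{n_0}{\ell Q^2}\right)=\Omega\!\left(\frac{Q^{1/98}}{\log Q}\right).$$

For large Q this contradicts $T\le Q^{1/99}$. This completes the proof of Theorem 3. ∎

## 5. THE COMPLETE FILE WITH MANY KEYS

Regenerating the whole sample for every query costs $O(n\log(N/\delta))$. The next theorem shows that little can be saved when d is large.

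**THEOREM 4.** *Let $\delta<1$, and let $r,g\ge3$ be integers with $rg\le d$. Suppose that n is large and $m\ge\sqrt n$. For a sample of n records from the complete file, with or without replacement, every memoryless sampler for boxes with error at most δ has cost*

$$\Omega\!\left(n^{1-2/r-1/g}/\log n\right).$$

Taking $r=g=\lfloor\sqrt d\rfloor$ gives the exponent $1-O(1/\sqrt d)$.

**PROOF.** Use (3-3) with $M=n$, and with C so large that $\sum_{s\ge1}(2^{r+3}/C)^s\le(1-\delta)/2$. Let Q be the least power of 2 with $Q^g\ge4Cn$. Then $Q=O(n^{1/g})$, and $Q\le m$ for large n.

Cut each of the first rg keys into Q equal intervals, and ignore the other keys. This gives $Q^{rg}$ cells, each of density $\rho=n/Q^{rg}\le1/2$. Let X be the multiset of cells of the sample. By property (a) of Section 4.2, every value has probability at most $2^{-n}$.

Divide the rg keys into r groups of g. For each group and each level j, partition the grid of cells into $\mu_j$ equal boxes by cutting only the keys of that group. This is possible because $\mu_j$ is a power of 2 and $\mu_j\le Q^g$. These boxes are the bins, and the groups are the rounds. A uniformly random cell falls into independent uniform bins in the r rounds.

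Call a collection of s points *bad* if it has fewer than $s/\log n$ lone throws at level $\lceil\log s\rceil$. Lemma 2 bounds the fraction of sequences of s cells that are bad. By (a), the expected number of bad sets of s sample members is at most

$$\frac{\rho^sQ^{rgs}}{s!}\left(\frac s{en}\right)^s\left(\frac{2^{r+3}}C\right)^s\le\left(\frac{2^{r+3}}C\right)^s.$$

Let $\mathcal G$ be the set of values of X with no bad submultiset. Its probability is at least $(1+\delta)/2$.

A *slice* of a bin is obtained by fixing one of the rg cell coordinates. It is a box, and each bin has at most rgQ slices. For every bin of level j, add the weight $w_j$ to each of its slices. By (3-4), the total weight is $O(Qn^{2/r}\log n)$.

Let $x\ne x'$ be in $\mathcal G$. Put $S=x\setminus x'$ and $S'=x'\setminus x$, and let $s=|S|\ge1$. Suppose that a is the only point of S in some bin. If every slice of that bin had the same count in x and x′, then S′ would have exactly one point in the bin. That point would agree with a in every coordinate, which is impossible.

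So every lone throw of S supplies a slice whose count differs. There are at least $s/\log n$ lone throws at level $\lceil\log s\rceil$, and the weights are a certificate. Lemma 1 with $H=n$ finishes the proof. ∎

## 6. ALGORITHMS P AND W

This section gives the upper bounds of Table I. Both algorithms combine Algorithm T with a known range-searching structure. We assume $0<\delta<1$ and $2\le n\le N/2$, and we write $\lambda=\log(N/\delta)$.

### 6.1 Algorithm P (Partition Method)

We use two facts about points in $\mathbb R^d$, $d\ge2$. First, any N points can be divided into $O(n)$ classes of $O(N/n)$ points each, so that every hyperplane separates the points of only $O(n^{1-1/d})$ classes [11]. Second, any k points can be ordered so that every hyperplane separates only $O(k^{1-1/d})$ consecutive pairs [5].

Form the classes, pick one representative from each, and order the representatives by the second fact. Number the records class by class in this order. The sample is the one that Algorithm T defines for this numbering, with error δ/2.

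**ALGORITHM P.** This method counts the sampled records in a halfspace.

**P1.** [Count runs.] The classes whose representatives lie in the halfspace form runs of consecutive classes. Count the sampled records of each run by Algorithm T, and add the counts.

**P2.** [Correct.] For each class that has records both inside and outside the halfspace, list its sampled records and correct the total. ∎

**THEOREM 5.** *For every file with $d\ge2$ keys, halfspaces, and hence prefixes, have a memoryless sampler with error at most δ and cost $n^{1-1/d}\lambda^{O(1)}$.*

**PROOF.** We may move the bounding hyperplane so that it avoids all records. Then Step P1 has $O(n^{1-1/d})$ runs, and Step P2 has $O(n^{1-1/d})$ classes. Each class contains $O(1)$ sampled records on the average. By the Chernoff bound, all classes contain $O(\lambda)$ of them, except with probability δ/2. We stop if a class contains more. Each record is listed by $O(\log N)$ counts. ∎

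### 6.2 Algorithm W (Wavelet Method)

For the complete file we can do better. The d keys of a random record are independent. A sample with replacement therefore consists of d independent sorted lists of n key values, matched up by independent uniform permutations. We generate the lists by Algorithm T, and we reveal the matching gradually.

Form a binary tree of boxes by halving keys $1,2,\dots,d$ in rotation, down to depth $\lceil\log n\rceil$. A node with k sampled points has d sorted lists of length k. Suppose that it halves key c, and that $k_0$ entries of list c lie in the lower half. The left child receives these entries. From each other list it receives an independent uniform sample of $k_0$ of the k positions, which is defined by a separate copy of Algorithm T. The right child receives the rest. At each leaf, a uniform matching of the lists is generated explicitly.

The *rank* of a value in a list is the number of entries that do not exceed it. A rank in a child is obtained from the rank in its parent by at most one call of Algorithm T. The value $k_0$ is itself a rank. This is a randomly generated form of the wavelet tree [9] and of its combination with the kd-tree [14].

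**ALGORITHM W.** This method counts the sampled points in a box B. It starts at the root.

**W1.** [Disjoint?] If the node does not meet B, return 0.

**W2.** [One key?] If the node's range lies inside the range of B in all keys but at most one, return the answer as a difference of two ranks.

**W3.** [Leaf?] At a leaf, generate the matching, and count the points whose positions lie in all d rank intervals of B.

**W4.** [Recur.] Otherwise return the sum of the answers of the two children. ∎

**THEOREM 6.** *For sampling with replacement from the complete file with $d\ge2$, boxes have a memoryless sampler with error at most δ and cost $n^{1-2/d}\lambda^{O(1)}$. The same holds without replacement if $N\ge n^2/\delta$.*

**PROOF.** Under a uniform matching, the partners of the first $k_0$ entries of list c form independent uniform subsets of the other lists. Given these subsets, the matchings within the two children are uniform and independent. By induction, the construction has the right distribution when its variates are exact.

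There are $O(N)$ copies of Algorithm T and $O(N)$ leaves. With variates of $O(\lambda)$ bits, the total rounding error is at most δ/4. Except with probability δ/4, every leaf holds $O(\lambda)$ points, and we stop if one holds more. Each visited node then costs $\lambda^{O(1)}$.

Step W4 is reached only at nodes that are cut by B in at least two keys. In each of those two keys, the node's range is one of at most two intervals. At depth i there are therefore $O(2^{i(1-2/d)})$ such nodes, and there are $O(n^{1-2/d}\log n)$ in all.

Finally, sampling with and without replacement differ in total variation by at most $n^2/(2N)$. ∎

## 7. CONCLUSIONS AND FUTURE WORK

We have shown that polylogarithmic memoryless access to a random sample does not extend to three keys. For a suitable file it already fails for the kth record in three sort orders. For a sparse uniform sample from a cube it fails for box counts, although two keys are easy. For linear orders, Theorems 1 and 5 determine the cost up to logarithmic factors. In the case of boxes the obstacle lies in generating the sample, since a stored sample answers the same queries in polylogarithmic time.

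The study of huge random objects that are generated on demand is due to Goldreich, Goldwasser and Nussboim [8], and generators with memory were developed further in [3]. The closest work on several keys is that of Meng, Wang, Xu and Ogihara [12]. They compute box sums of independent Gaussian variables with $O(\log^dm)$ probes, and they state the same bound for Poisson variables. For d = 2, their Poisson result corresponds to the two-key case of Theorem 6, which we do not claim as new. For $d\ge3$, Theorem 3 shows that no such bound can hold uniformly in the Poisson mean if a probe returns polylogarithmically many bits. With mean 1/m, the cost exceeds $m^{1/100}$. The theorem says nothing about a fixed mean.

The earlier lower bounds for related problems with adaptive probes are polylogarithmic. Viola [18] proved a nearly logarithmic bound for the prefix sums of random bits. Alekseev et al. [1] proved a bound of $(\log n)^{\Omega(1)}$ for random permutations. Polynomial bounds were known for good codes [2, 10], and the noise argument in Lemma 1 is taken from that work. Isolated solutions have also been used to rule out stable samplers for random constraint problems [6]. The new ingredients here are the certificates for counting queries and, above all, the rigidity of random points in a cube that follows from Lemmas 3–5.

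Several questions remain open. The exponent 1/200 has only asymptotic meaning, and we suspect that the exponent 1/3 of Algorithm W is the right one for three keys. For d sort orders the exponent lies between $1-2/d$ and $1-1/d$. In particular, we have no polynomial lower bound for two sort orders of an arbitrary file.

Finally, our lower bounds do not apply to a sampler that remembers its earlier answers. Such a sampler can answer q box queries in time polynomial in q and λ, by keeping the counts of the grid cut out by the faces of the queries. This is a real difference between the two models, because Theorem 3 needs only $T^{O(1)}$ queries. We do not know whether memory allows polylogarithmic time per query for unlimited q.
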